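# The Price of Agreement: Minimax Regret in Decentralized Locally Private Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized reinforcement learning with local differential privacy (LDP), agents see the same states, but each keeps its own independently randomized record of them. They must then choose a joint action from estimates that disagree. We determine the cost of this disagreement in linear mixture MDPs with a known reward, when agents can neither communicate nor see each other's actions. Let $\lambda=\sqrt{\epsilon^2+\delta}$. Over $K$ episodes, the minimax expected regret is $K^{5/8}\lambda^{-3/4}$, up to factors polynomial in the number of agents, the dimension, the horizon and $\log K$. The rate rises to $(K/\lambda)^{2/3}$ if the guarantee must hold with high probability, or if the agents share no random seed. We also determine the rate at intermediate confidence levels. Dropping privacy, or pooling the records, restores $\sqrt K$. The lower bounds hold for all adaptively chosen mechanisms, and the upper bounds do not depend on the numbers of states and actions.

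## 1 Introduction

Agents that observe a common state can coordinate without talking: they run the same deterministic learner on the same data. Local privacy removes this option. In the MA-LDP framework of Anonymous (2025), every agent perturbs its statistics with its own noise and plans with its own estimate $Q^i$. When two joint actions have nearly equal values, different agents may prefer different ones. The action they jointly produce can be far worse than either.

That paper studies how regret depends on the *distribution* of the noise. We ask about its *independence across agents*: **how much regret must agents pay to agree, when each remembers only its own privatized record?**

The agents can signal to each other through their effect on the next state. If this effect has size $w$, ignoring it costs about $wK$, and sending one bit through it costs about $w^{-2}$. Balancing the two gives $K^{2/3}$. With a shared random threshold, a bit is needed only when the estimates fall near the threshold, which has probability about $1/(w\sqrt K)$. Balancing again gives $K^{5/8}$. We prove that these are the true exponents. Our contributions are:

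**(a) Lower bounds.** Every algorithm either pays $wK$ with constant probability, or pays $(\lambda w)^{-2}$ with probability of order $1/(\lambda w\sqrt K)$. The proof allows arbitrary signalling through actions.

**(b) A matching algorithm.** MA-AGREE attains this trade-off in every linear mixture MDP. Both exponents improve on the $K^{3/4}$ stated for MA-LDP.

**(c) Comparison of criteria.** Expected and high-probability regret have different exponents, and no algorithm is optimal for both. Shared randomness improves only the first.

### 1.1 Related Works

For a single learner, LDP regret of order $\sqrt K/\epsilon$ is known in tabular MDPs (Garcelon et al., 2021; Richard, 2026) and in linear contextual bandits (Chen et al., 2025). Liao et al. (2021) and Luyo et al. (2021) prove $K^{3/4}$ for linear mixture MDPs. A single learner has no agreement problem.

The closest work is Bubeck and Budzinski (2020), on bandit players with independent observations. They identify decision boundaries as the obstacle and place those boundaries at random. Their rate is $\sqrt{T\log T}$. Their lower bound concerns a variant in which signalling is impossible, and they point out that it does not transfer directly to the original problem. Signalling through collisions is used by Boursier and Perchet (2019). Gan (2026) exploits the fact that an adversary who jams such signals can inflict little regret, and we use a similar alternative. For non-private tabular teams, Xu et al. (2026) give $\sqrt T$ bounds when rewards are common or actions are visible, and state a $T^{2/3}$ upper bound otherwise. We know of no earlier lower bound showing that independent privatization changes the regret exponent.

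Several of our tools are borrowed:

- random rounding, and the interval of undecided parameters in the lower bound, from replicability (Impagliazzo et al., 2022);
- nested thresholds, from graded agreement (Feldman and Micali, 1997);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- cutting planes driven by statistical queries (Feldman et al., 2017);
- tensorization of maximal correlation (Witsenhausen, 1975), of which we prove an adaptive version.

## 2 Preliminaries

**Local Differential Privacy:** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-LDP if $\mathbb P(\mathcal M(x)\in U)\le e^\epsilon\,\mathbb P(\mathcal M(x')\in U)+\delta$ for all inputs $x,x'$ and events $U$. Throughout, $\epsilon\in[0,1]$, $\delta\in[0,1/2]$, $\lambda=\sqrt{\epsilon^2+\delta}$ and $\lambda^2K\ge24^3$.

Let $q$ be the symmetric law whose absolute value is $1$ with probability $\delta$ and $\tanh(\epsilon/2)$ otherwise. On input $g\in[-1,1]$, *randomized response* $\mathrm{RR}_{\epsilon,\delta}$ outputs $z$ with probability $q(z)(1+zg)$.

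**Multi-Agent MDP:** There are $n$ agents and $K$ episodes of $H$ stages. States and actions are finite, and the stage is part of the state. Initial states are drawn independently from a fixed, possibly unknown, law. Under the joint action $a=(a^1,\dots,a^n)$, agent $i$ receives $r^i(s,a)\in[0,1]$, and the next state has law $P^\star(\cdot|s,a)$.

**Value functions:** The functions $V^\pi,Q^\pi,V^\star,Q^\star$ refer to the average reward $r=\frac1n\sum_i r^i$. A value written without an argument is averaged over the initial state.

We write $X\lesssim Y$ if $X\le\Lambda Y$ for a universal polynomial $\Lambda$ in $n,d,H,\log K$, where $d$ is defined below. We write $X\approx Y$ if both directions hold. *Dyadic* numbers are $1,\frac12,\frac14,\dots$

## 3 Decentralized MARL with Separate Records

**Definition 1 (Separate-record algorithm).** There is a shared seed $\omega$ and there are private seeds $\omega^i$, independent of each other and of the environment. Before episode $k$, agent $i$ chooses a local policy and a mechanism as functions of $(\omega,\omega^i,Z^i_1,\dots,Z^i_{k-1})$. After the episode, the mechanism maps the states, the agent's own actions and its own rewards to a message $Z^i_k$. Its noise is fresh and independent across agents. The algorithm is *$(\epsilon,\delta)$-MA-LDP* if, for all seeds and past messages, the map from the trajectory to $(Z_k^1,\dots,Z_k^n)$ is $(\epsilon,\delta)$-LDP.

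From now on, "algorithm" means an $(\epsilon,\delta)$-MA-LDP separate-record algorithm.

**Rewards.** Anonymous (2025) uses a network only to learn $r$. We supply $r$ and remove the network.

**Assumption 1.** The average reward function $r$ is known.

**Linear function approximation.** We keep that paper's transition model.

**Assumption 2.** At stage $h$, $P^\star(s'|s,a)=\langle\phi(s'|s,a),\theta_h^\star\rangle$, with $\phi$ known and $\theta_h^\star\in\mathbb R^{nd}$.

The transition kernels of this form make up a compact convex set $\mathcal P$ of dimension $D\le ndH$. We assume $D\ge1$ and measure volume in its affine hull.

**Definition 2 (Regret).** If $\pi_k$ is the joint policy of episode $k$, then $R_K=\sum_{k=1}^K(V^\star-V^{\pi_k})$.

## 4 MA-AGREE Algorithm

All ties are broken by fixed common rules. The agents start from the *myopic policy* $\mu(s)=\arg\max_a r(s,a)$, on which they agree without data. Define
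$$\mathrm{gap}(s,a)=r(s,\mu(s))-r(s,a),\qquad \iota_P(s,a)=\mathrm{TV}\big(P(\cdot|s,a),P(\cdot|s,\mu(s))\big).$$
The policy $\mu$ is poor only if actions affect transitions, and in that case the agents can signal.

The algorithm has a dyadic parameter $w\in[1/(\lambda\sqrt K),1]$. Put
$$A=8(D+1)^3,\quad N=n(D+1),\quad \kappa=\frac{w}{400A^2N},\quad J=\Big\lfloor D\log_2\frac1\kappa\Big\rfloor+1,\quad \xi=\frac1{16\lambda w\sqrt K}.$$
At *level* $u$ we use $\gamma=u/A$, $\beta=\gamma/5$ and $e=\xi\beta$. Execution stops after $K$ episodes, which can only lower the regret.

**Algorithm 1: MA-AGREE**

1. For $v=1,\frac12,\dots,w$, run Screen$(v)$ with $\eta=v/(5AN)$. If it raises an alarm, switch permanently to Learn$(\eta)$.
2. If no alarm was raised, play $\mu$ from then on.

**Estimates.** A *block* is a sequence of episodes whose length is a multiple of $H$. A marked stage $h$ cycles through $1,\dots,H$, and we write $(s,s')=(s_h,s_{h+1})$. There are two kinds of block.

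- A *run* of $\pi$ plays $\pi$ throughout. We denote the average law of $s$ by $\nu^\pi$.
- A *probe* of $\pi$ plays $\pi$ at the marked stage and $\mu$ elsewhere. The average law of $s$ is then $\nu:=\nu^\mu$, whatever $\pi$ is.

To estimate the mean of a query $g(s,s')\in[-1,1]$, an agent records $\mathrm{RR}_{\epsilon/n,\delta/n}(g(s,s'))$ in each episode and rescales the average. An agent with no query uses $g=0$.

**Cuts.** Let $C\subseteq\mathcal P$ be a convex body, and let $P_0,\dots,P_D\in C$ span a simplex of largest volume. Given affine functions $g_s:\mathcal P\to[-1,1]$, let $\sigma_j(s)\in\{\pm1\}$ be the sign of $g_s(P_j)$, and set
$$L_j(P)=\mathbb E_s[\sigma_j(s)g_s(P)],\qquad j=0,\dots,D.$$
Given numbers $\ell_{jl}$ and $y_j$, let $\hat L_j$ be the affine function with $\hat L_j(P_l)=\ell_{jl}$. The *cut* with tolerance $\gamma$ is
$$C'=\{P\in C:\ |\hat L_j(P)-y_j|\le(D+3)\gamma\ \text{ for all }j\}.\tag{1}$$

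A *fit round* for $\pi$ is the following cut. Choose the set of next states $B_s$ that maximizes $\max_{P\in C}|(P-P_0)(B_s|s,\pi(s))|$, and put $g_s(P)=(P-P_0)(B_s|s,\pi(s))$. Obtain $\ell_{jl}$ from the query $\sigma_j(s)g_s(P_l)$. Obtain $y_j$ from the query $\sigma_j(s)\big(\mathbf 1\{s'\in B_s\}-P_0(B_s|s,\pi(s))\big)$, whose mean is $L_j(P^\star)$.

**Algorithm 2: Screen$(v)$ sub-routine**

1. For each dyadic $c\in[v,1]$, set $C\leftarrow\mathcal P$. Then, at each level $u=c,c/2,\dots,v$, repeat lines 2–5 exactly $J$ times.
2. Form $T$, $\pi$ and $g_s$ from $(C,c)$ as described below.
3. For all $j,l$, play $\mu$ and estimate $L_j(P_l)/c$ to accuracy $e$. Apply Round with width $\beta/c$, and multiply by $c$ to get $\ell_{jl}$.
4. For all $j$, estimate $L_j(P^\star)$ to accuracy $e$ and apply Round with width $\beta$. If the result exceeds $3\beta$ in absolute value, raise an alarm and exit.
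5. Replace $C$ by the cut (1) with all $y_j=0$.

(Line 2, Algo 2). Screen examines only those states where a deviation might repay its cost. Let
$$F(s)=\max\{\iota_P(s,a):P\in C,\ \mathrm{gap}(s,a)\le2Hc\},\qquad T=\{s:F(s)>c\}.$$
For $s\in T$, let the action $\pi(s)$ and the set $B_s$ attain this maximum, and put
$$g_s(P)=\frac c{F(s)}\big(P(B_s|s,\pi(s))-P(B_s|s,\mu(s))\big).$$
Outside $T$, put $\pi(s)=\mu(s)$ and $g_s=0$. Thus $\max_{P\in C}|g_s(P)|=c\,\mathbf 1_T(s)$, and the queries in line 3 lie in $[-1,1]$.

(Line 4, Algo 2). The query is $\sigma_j(s)\frac c{F(s)}\mathbf 1\{s'\in B_s\}$ on $T$ and zero elsewhere. Each agent estimates it to accuracy $e/2$ under a probe of $\pi$ and under $\mu$, and subtracts.

**Algorithm 3: Learn$(\eta)$ sub-routine**

1. Set $C\leftarrow\mathcal P$ and $u\leftarrow1$. Repeat lines 2–4 while $u\ge w$.
2. Let $\pi$ be greedy for the backward recursion $\bar V(s)=\max_a[r(s,a)+\max_{P\in C}P\bar V(s,a)]$.
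3. Compute $C'$ by a fit round on runs of $\pi$ at level $u$. Estimate each number to accuracy $e$ and apply Round with width $\beta$.
4. If $\mathrm{vol}\,C'\le\frac12\mathrm{vol}\,C$, set $C\leftarrow C'$ and $u\leftarrow1$. Otherwise keep $C$ and halve $u$.
5. Play $\pi$ from then on.

**Algorithm 4: Round sub-routine** (width $b$; agent $i$ holds an estimate $x^i$)

1. Shift the grid $b\mathbb Z$ by a fresh uniform amount taken from the shared seed. Each agent finds the grid point $t$ nearest to its estimate.
2. Reserve the episodes needed for Vote$(\eta)$. Agent $i$ *attends*, with input $\mathbf 1\{x^i\ge t\}$, if $|x^i-t|\le4e$. Otherwise it plays its part of $\mu$.
3. If $|x^i-t|\le2e$, output $t$ when the vote returns $1$, and $t-b$ when it returns $0$. Otherwise output the largest grid point not exceeding $x^i$.

**Signals.** Lemma 2 below supplies policies $\chi_0,\dots,\chi_D$ that need no data. In the hybrid policy $\chi_j^i$, agents $1,\dots,i$ follow $\chi_j$ and the rest follow $\mu$. The *signal strength* is
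$$\tau=\max_{i,j}\tau_{ij},\qquad \tau_{ij}=\mathbb E_\nu\mathrm{TV}\big(P^\star(\cdot|s,\chi_j^i(s)),P^\star(\cdot|s,\chi_j^{i-1}(s))\big).$$

**Algorithm 5: Vote$(\eta)$ sub-routine** (with $\zeta=\eta/10$)

1. For each pair $(i,j)$, perform lines 2–5.
2. Each agent starts a private set at $\mathcal P$. It applies $J$ fit rounds on probes of $\chi_j^i$, then $J$ on probes of $\chi_j^{i-1}$. Tolerance and accuracy are both $\zeta/(4A)$, and nothing is rounded.
3. Each agent picks $\hat P$ in its set, and sets $\hat B_s$ maximizing $\hat P(\hat B_s|s,\chi_j^i(s))-\hat P(\hat B_s|s,\chi_j^{i-1}(s))$.
4. Agent $i$ transmits $1$. It is *audible* if its own reading is at least $6\zeta$.
5. Agent $i$ transmits its input if it is audible, and $0$ otherwise. Each agent decodes $1$ exactly when its reading is at least $2\zeta$.
6. Return the OR of all decoded bits.

(Lines 4–5, Algo 5). A transmission consists of two blocks. The first probes $\chi_j^i$ to send $1$, or $\chi_j^{i-1}$ to send $0$. The second probes $\chi_j^{i-1}$. Only agent $i$ needs to know the bit. An agent's *reading* is its estimate of $\mathbb P(s'\in\hat B_s)$ in the first block minus that in the second, each computed to accuracy $\zeta/2$.

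**Seedless variant.** All agents attend one Vote$(w)$ with input $1$. If it returns $0$, they play $\mu$. Otherwise they run Learn$(w/2)$ with unshifted grids.

## 5 Main Results

Let $\mathcal E$ be the event that every estimate is within its stated accuracy of its mean under the policies actually played.

**Lemma 1.** *Both algorithms are $(\epsilon,\delta)$-MA-LDP. Blocks of length $\lesssim(\lambda e)^{-2}$ for accuracy $e$ suffice to give $\mathbb P(\mathcal E)\ge1-K^{-2}$.*

The proof is in Appendix A. The next lemma relates the loss of $\mu$ to the signal strength. Write $\iota=\iota_{P^\star}$ and
$$I=\mathbb E_\nu\max_a\iota(s,a),\qquad f(s)=\max\{\iota(s,a):\mathrm{gap}(s,a)\le H\iota(s,a)\},\qquad W=\mathbb E_\nu f.$$

**Lemma 2.** *(a) There are policies $\chi_0,\dots,\chi_D$, depending only on $\mathcal P$ and $r$, for which $W\le I\le N\tau$.*

*(b) Every episode of a probe of $\pi$ has regret at most $2H^2W+2H\,\mathbb E_\nu\mathrm{gap}(s,\pi(s))$.*

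The proof is in Appendix B. Call a convex body $C\subseteq\mathcal P$ *valid* if it contains $P^\star+\kappa(\mathcal P-P^\star)$. Its volume is then at least $\kappa^D\mathrm{vol}\,\mathcal P$. So a decreasing sequence of valid sets halves in volume fewer than $J$ times.

**Lemma 3.** *Let $C$ be valid and $\gamma\ge2\kappa$. Suppose that $|\ell_{jl}-L_j(P_l)|\le\gamma$ and $|y_j-L_j(P^\star)|\le\gamma$ for all $j,l$, and that some $P^\circ\in C$ has $\max_j|L_j(P^\circ)|\le\gamma$. Then $C'$ is valid. Moreover, either $\mathrm{vol}\,C'\le\frac12\mathrm{vol}\,C$ or $\mathbb E_s\max_{P\in C}|g_s(P)|\le A\gamma$.*

The proof is in Appendix C. Every tolerance we use is at least $2\kappa$.

Let $\mathrm{diam}_C(s,a)$ be the largest TV distance at $(s,a)$ between kernels in $C$. In a fit round we may take $P^\circ=P_0$, and $\mathrm{diam}_C(s,\pi(s))\le2\max_C|g_s|$. So an accurate fit round either halves the volume or certifies
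$$\mathbb E_s\,\mathrm{diam}_C(s,\pi(s))\le2A\gamma.\tag{2}$$

**Lemma 4.** *Vote$(\eta)$ has a fixed length $\lesssim(\lambda\eta)^{-2}$. The following hold on $\mathcal E$.*

*(a) If all agents attend, they return the same bit. If that bit is $1$, then $\tau\ge\eta/2$. If $\tau\ge\eta$, the bit is one of the inputs.*

*(b) In Round with $e\le b/16$, each output is within $2b$ of the number that agent was estimating. If all agents estimate the same number, their outputs coincide whenever $\tau\ge\eta$ or nobody attends.*

The proof is in Appendix D. Screen has to work even when votes fail.

**Lemma 5.** *On $\mathcal E$, Screen$(v)$ has the following properties.*

*(a) Any alarm is raised by all agents at once, and implies $\tau\ge\eta$.*

*(b) During level $u$, every agent's set $T$ satisfies $c\,\nu(T)\le2u$.*

*(c) If there is no alarm, then $W\lesssim v$.*

The proof is in Appendix E. We can now state the regret guarantees.

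**Theorem 1.** *For a universal polynomial $\Lambda$ in $n,d,H,\log K$, MA-AGREE satisfies*
$$\mathbb P(R_K>\Lambda wK)\le\frac{\Lambda}{\lambda w\sqrt K},\qquad \mathbb ER_K\le\Lambda\Big(wK+\frac1{\lambda^3w^3\sqrt K}\Big).$$

**Theorem 2.** *The seedless variant satisfies $R_K\lesssim wK+(\lambda w)^{-2}$ with probability at least $1-K^{-2}$.*

Both proofs are in Appendix F.

## 6 Lower Bound for Arbitrary Mechanisms

Let $n\ge3$ and $H\ge2$. In the initial state, agents 1 and 2 choose $a^1,a^2\in\{\pm1\}$. There are no other choices. The next state $y\in\{\pm1\}$ has law
$$P_\Delta(y|a)=\tfrac12(1+\Delta a^1y),$$
which is linear in $(1,\Delta)$. Agents 1 and 2 receive no reward. Every other agent receives $\mathbf 1\{a^1=a^2\}$ at stage 1 and $\mathbf 1\{y=1\}$ at stage 2. Each later stage has one state and no reward. The cost of disagreement thus falls on third parties.

If $M$ counts the episodes with $a^1_k\ne a^2_k$, then
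$$R_K\ge\tfrac13\big(M+|\Delta|\cdot\#\{k:a_k^1\ne\mathrm{sign}\,\Delta\}\big).\tag{3}$$

**Theorem 3.** *Let $w\in[1/(\lambda\sqrt K),1/24]$. For every algorithm there is $\Delta\in[-w,w]$ such that*
$$\mathbb P_\Delta\Big(R_K>\frac{wK}{48}\Big)>\frac1{16}\qquad\text{or}\qquad\mathbb P_\Delta\Big(R_K>\frac{2^{-23}}{(\lambda w)^2}\Big)>\frac{2^{-11}}{\lambda w\sqrt K}.$$
*If there is no shared seed, the right side of the last inequality can be replaced by $2^{-8}$.*

The proof is in Appendix G. It compares the real process with one in which agent 2 cannot hear agent 1. The two can be distinguished only through episodes of disagreement.

**Remark 1.** MA-LDP selects $a^i=\arg\max_{a^i}\min_{a^{-i}}Q^i$. This rule does not produce agreement, even when every $Q^i$ equals $Q^\star$. On the instance above with $\Delta\ne0$, it gives $a^1=\mathrm{sign}\,\Delta$ and $a^2=-\mathrm{sign}\,\Delta$, and loses at least $1/3$ per episode. Step (ii) in Appendix E of Anonymous (2025) treats the joint action as a maximizer of $Q^i$, which fails here. We use none of that paper's theorems.

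## 7 Comparison of Regret Criteria

**Theorem 4.** *Let $n\ge3$ and $H\ge2$. Over MDPs satisfying Assumptions 1 and 2:*

*(a) The minimax expected regret is $\approx K^{5/8}\lambda^{-3/4}$.*

*(b) For $K^{-2}\le\alpha\le2^{-11}$, the smallest regret bound that an algorithm can guarantee with probability $1-\alpha$ is*
$$\approx\ \min\Big\{\frac{\sqrt K}{\alpha\lambda},\ \Big(\frac K\lambda\Big)^{2/3}\Big\}.$$

*(c) Without a shared seed, the minimax expected regret is $\approx(K/\lambda)^{2/3}$.*

The proof is in Appendix H. The lower bounds lose only absolute constants.

| Records | Criterion | Order of regret |
|---|---|---|
| Separate, not private | High probability | $\sqrt K$ |
| Pooled, private | High probability | $\sqrt K/\lambda$ |
| Separate, private | Expectation | $K^{5/8}\lambda^{-3/4}$ |
| Separate, private | Probability $1-1/K$ | $(K/\lambda)^{2/3}$ |
| Separate, private, no shared seed | Expectation | $(K/\lambda)^{2/3}$ |

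Table 1: The first two rows are upper bounds given for reference. The last three are Theorem 4.

For the first row, all agents run the same deterministic UCRL-VTR (Jia et al., 2020). For the second, they run Learn with $w\approx1/(\lambda\sqrt K)$, all using agent 1's estimates in place of Round.

**Remark 2.** No algorithm attains both the third and the fourth row. Fix $\lambda$, and suppose that $\mathbb ER_K=\widetilde O(K^{5/8})$ on all instances. For a suitable $w=\widetilde\Theta(K^{-3/8})$, Markov's inequality excludes the first alternative of Theorem 3. Hence on some instance the regret is $\widetilde\Omega(K^{3/4})$ with probability $\widetilde\Omega(K^{-1/8})$.

## 8 Discussions

**Conclusions.** Privacy and decentralization each permit $\sqrt K$ regret, but together they do not. The extra cost comes from the independence of the agents' noise. At given privacy parameters, no choice of noise distribution, bounded or unbounded, removes it.

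**Future Works.** The optimal powers of $n$, $d$ and $H$ remain open. So does the case $n=2$, where there is no third party to bear the cost of disagreement.

**Limitations.** The upper bounds assume a known average reward and i.i.d. initial states, and we make no claim of computational efficiency. The lower bound needs each agent's mechanism to be blind to the other agents' actions. Anonymous (2025) lists action privacy as a goal but evaluates features at the joint action, and Theorem 3 does not cover mechanisms with that access.

# Appendix

## A Proof of Lemma 1

Under $\mathrm{RR}_{\epsilon/n,\delta/n}$, the outputs $\pm1$ have total probability $\delta/n$. On the other outputs, the likelihood ratio between any two inputs is at most
$$\frac{1+\tanh(\epsilon/2n)}{1-\tanh(\epsilon/2n)}=\exp(\epsilon/n).$$
Each agent records one message per episode, so basic composition over the agents gives privacy.

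The output has second moment $m_2=\sum_zq(z)z^2\ge\lambda^2/(10n^2)$ and mean $m_2g$. The estimate is the block average divided by $m_2$. Given the past, the episodes of a block are independent. By Bernstein's inequality, a block of length $m$ errs by more than $e\le1$ with probability at most $2\exp(-m\,m_2e^2/4)$.

Lemmas 3–5 use only the accuracy of the estimates made so far. Until the first inaccurate estimate, they keep all agents on one timetable. Its loops have lengths $\lesssim1$, independently of the block lengths. In particular, Learn has at most $J(1+\log_2(1/w))$ rounds. A union bound over the position of the first inaccurate estimate finishes the proof. Outside $\mathcal E$, an agent that meets an undefined instruction plays $\mu$. ∎

## B Proof of Lemma 2

(a) Fix $s$. The maps $P\mapsto P(B|s,a)-P(B|s,\mu(s))$, indexed by $(a,B)$, are affine on $\mathcal P$. They therefore span a space of dimension at most $D+1$. Choose among them a basis of this span with largest absolute determinant. By Cramer's rule, every such map is a combination of the basis with coefficients in $[-1,1]$.

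Let $\chi_j(s)$ be the actions of the basis elements, padded with $\mu(s)$. Then $\max_a\iota(s,a)\le\sum_j\iota(s,\chi_j(s))$. The triangle inequality along the hybrids gives $I\le\sum_{i,j}\tau_{ij}\le N\tau$. The bound $W\le I$ is immediate.

(b) Let $a^\star$ be optimal at $s$. Then
$$0\le V^\star(s)-Q^\star(s,\mu(s))\le H\iota(s,a^\star)-\mathrm{gap}(s,a^\star).$$
So $a^\star$ qualifies in the definition of $f$, and the middle term is at most $Hf(s)$. Summing along a trajectory of $\mu$ gives $V^\star-V^\mu\le H^2W$.

Every action satisfies $H\iota(s,a)\le\mathrm{gap}(s,a)+Hf(s)$. Therefore
$$V^\mu(s)-Q^\mu(s,a)\le\mathrm{gap}(s,a)+H\iota(s,a)\le2\,\mathrm{gap}(s,a)+Hf(s).$$
The law of the state at any one stage under $\mu$ is at most $H\nu$. So deviating to $\pi$ at the marked stage loses at most a further $2H\,\mathbb E_\nu\mathrm{gap}(s,\pi(s))+H^2W$. ∎

## C Proof of Lemma 3

By maximality of the simplex, every $P\in C$ is an affine combination of $P_0,\dots,P_D$ with coefficients in $[-1,1]$. Hence $|\hat L_j-L_j|\le(D+1)\gamma$ on $C$. On $P^\star+\kappa(\mathcal P-P^\star)$ we also have $|L_j-L_j(P^\star)|\le2\kappa\le\gamma$. So $|\hat L_j-y_j|\le(D+3)\gamma$ there, and $C'$ is valid.

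Suppose that $\mathbb E\max_C|g_s|>A\gamma$. The same representation gives
$$\sum_jL_j(P_j)=\mathbb E\sum_j|g_s(P_j)|>A\gamma.$$
So some $j$ has $L_j(P_j)>8(D+1)^2\gamma$. Comparing with $P^\circ$, the range of $L_j$ on $C$ has length $\rho\ge8D(D+2)\gamma$.

Use $L_j$ as a coordinate, and let $S$ be the largest volume of a section of $C$ on which it is constant. The body $C$ contains the cones joining this section to a maximizer and a minimizer of $L_j$. Thus $\mathrm{vol}\,C\ge S\rho/D$. The set $C'$ lies in the slab $|L_j-y_j|\le(2D+4)\gamma$, so
$$\mathrm{vol}\,C'\le4(D+2)\gamma S\le\tfrac12\mathrm{vol}\,C.\qquad∎$$

## D Proof of Lemma 4

A vote consists of $\lesssim1$ blocks of predetermined lengths, each $\lesssim(\lambda\eta)^{-2}$.

(a) Fix $(i,j)$ and an agent. For each of the two hybrids, one of the $J$ fit rounds fails to halve the volume. Diameters only decrease, so by (2) the final set has mean diameter at most $\zeta/2$ under each hybrid.

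For any family of sets $B_s$, consider the mean difference in probability between the two hybrids. This difference changes by at most $\zeta$ when $P^\star$ is replaced by $\hat P$. Since $\hat B_s$ is optimal for $\hat P$, its true difference lies in $[\tau_{ij}-2\zeta,\tau_{ij}]$. So a reading lies in $[-\zeta,\zeta]$ when $0$ is sent, and in $[\tau_{ij}-3\zeta,\tau_{ij}+\zeta]$ when $1$ is sent.

If agent $i$ is audible, then $\tau_{ij}\ge5\zeta=\eta/2$, and everyone reads at least $2\zeta$ when it sends $1$. Thus everyone decodes line 5 correctly. The result is $1$ exactly when some audible agent has input $1$. If $\tau\ge\eta$, some agent is audible, so the result is one of the inputs.

(b) An output is within $b+2e$ of $x^i$, and hence within $2b$ of the target.

With a common target, the estimates differ by at most $2e$. If none is within $2e$ of the grid, they lie in one cell and the outputs agree. This covers the case where nobody attends.

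Otherwise all estimates are within $4e$ of one grid point $t$, and everyone attends. If $\tau\ge\eta$, the vote returns a common bit that is one of the inputs. Agents within $2e$ of $t$ follow this bit. If some agent is farther than $2e$ from $t$, then all estimates lie on its side of $t$. All inputs are then equal, so the bit matches that agent's own rounding. ∎

## E Proof of Lemma 5

**Case 1: $\tau\ge\eta$.** By Lemma 4(b) and induction, all agents hold the same $C$ and obtain the same rounded numbers. Alarms are therefore simultaneous. If line 4 raises none, then $|L_j(P^\star)|\le3\beta+2\beta=\gamma$.

**Case 2: $\tau<\eta$.** The agents may now hold different sets. By Lemma 2(a), $I<v/(5A)\le\beta$.

For fixed $s$, the query in line 4 ranges over an interval of length at most $1$. So its mean under *any* probe differs from its mean under $\mu$ by at most $I$. This includes the probe that results when agents follow different versions of $\pi$. Every rounded value is thus at most $I+2\beta<3\beta$ in absolute value, and no alarm is raised. Each agent's own functionals also satisfy $|L_j(P^\star)|\le I\le\gamma$.

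This proves (a).

In both cases line 3 plays $\mu$, so each agent has $|\ell_{jl}-L_j(P_l)|\le2\beta\le\gamma$ for its own functionals. Lemma 3 therefore applies to every cut of every agent, with $y_j=0$ and $P^\circ=P^\star$.

One of the $J$ cuts in a completed level $u$ fails to halve the volume, and at that point $c\,\nu(T)\le A\gamma=u$. The set $T$ shrinks with $C$, so this bound persists. This proves (b) at every level after the first. At the first level, $u=c$, the claim is trivial.

For (c), let $T_c$ be one agent's final set for the parameter $c$, so that $c\,\nu(T_c)\le v$. Suppose that $f(s)>v$, and take the dyadic $c\ge v$ with $c<f(s)\le2c$. The action attaining $f(s)$ has gap at most $2Hc$, and $P^\star\in C$. Hence $F(s)>c$ and $s\in T_c$. It follows that $f\le v+\sum_c2c\,\mathbf 1_{T_c}$, and so
$$W\le v+2v\big(1+\log_2(1/v)\big).\qquad∎$$

## F Proofs of Theorems 1 and 2

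We work on $\mathcal E$. During Screen$(v)$, and during a call of Learn that follows it, $W\lesssim v$. This is trivial for $v=1$, and otherwise follows from Lemma 5(c) for $2v$.

Excluding votes, a level $u$ takes $\lesssim(\lambda\xi u)^{-2}$ episodes. If each has regret $\lesssim u$, the level costs
$$\lesssim\frac1{\lambda^2\xi^2u}\le\frac1{\lambda^2\xi^2w}=256\,wK.\tag{4}$$

**Learn.** Here $\tau\ge\eta$ by Lemma 5(a). By Lemmas 3 and 4, all agents hold the same valid $C$. Backward induction gives $V^\star(s)\le\bar V(s)\le H$ and
$$\bar V(s)-V^\pi(s)\le H\,\mathrm{diam}_C(s,\pi(s))+P^\star(\bar V-V^\pi)(s,\pi(s)).$$
Therefore $V^\star-V^\pi\le H^2\,\mathbb E_{\nu^\pi}\mathrm{diam}_C(s,\pi(s))$.

At a level $u<1$, the preceding round used the same $C$ and $\pi$ at level $2u$ and did not halve the volume. By (2), the regret per episode is at most $4H^2u$. This bound is trivial at $u=1$, so (4) applies at every level. The final policy loses at most $2H^2w$ per episode. Outside votes, Learn thus costs $\lesssim wK$.

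**Screen.** If the agents hold the same $C$, Lemma 5(b) gives
$$\mathbb E_\nu\mathrm{gap}(s,\pi(s))\le2Hc\,\nu(T)\le4Hu.$$
By Lemma 2(b) and (4), the cost outside votes is $\lesssim wK$.

If the agents hold different sets, the joint action differs from $\mu$ only on the union of their sets $T$. This union has measure at most $2nu/c$, so the cost for this $c$ is $\lesssim wK/c$. Since $C$ is reset for each $(v,c)$, Lemma 4(b) shows that the sets can differ only if someone attended a vote in line 3 for that pair. Let $X_c$ indicate that this happened for some $v$.

If no alarm is ever raised, then $W\lesssim w$, and playing $\mu$ afterwards costs $\lesssim wK$.

**Votes.** If nobody attends, everyone plays $\mu$. The cost is then $\lesssim v(\lambda v)^{-2}\le1/(\lambda^2w)\le wK$. Any other vote costs $\lesssim(\lambda w)^{-2}$. Let $X$ indicate that some vote is attended.

**Combining the bounds.** There are $\lesssim1$ levels and votes. So on $\mathcal E$,
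$$R_K\lesssim wK+\frac{X}{(\lambda w)^2}+\sum_cX_c\frac{wK}c,\qquad X_c\le X.$$
Each grid shift is independent of the estimates being rounded. A Round of width $b$ is therefore attended with conditional probability at most $8ne/b$. This equals $8nc\xi$ in line 3 of Screen and $8n\xi$ elsewhere. Consequently,
$$\mathbb P(X=1,\mathcal E)\lesssim\xi,\qquad \mathbb P(X_c=1,\mathcal E)\lesssim c\,\xi.$$
Together with $\mathbb P(\mathcal E^c)\le K^{-2}$ and $R_K\le HK$, these bounds prove both parts of Theorem 1.

For Theorem 2, apply Lemma 4(a) to the initial vote. If it returns $0$, then $\tau<w$, so $W\le Nw$ and $\mu$ costs $\lesssim wK$. If it returns $1$, then $\tau\ge w/2$, and the analysis of Learn applies, since it did not use the shifts. All votes together last $\lesssim(\lambda w)^{-2}$ episodes. ∎

## G Proof of Theorem 3

Put $x=\lambda w\sqrt K\ge1$ and $G=2^{-21}(\lambda w)^{-2}$. Here $q$ has parameters $(\epsilon,\delta)$. Thus $\sum_zq(z)z^2\le\lambda^2$, and every value of $z$ other than $\pm1$ has $|z|\le1/2$.

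**Step 1: reduction to randomized response.** We use the following result of Kairouz et al. (2015), also given by Murtagh and Vadhan (2016): *every $(\epsilon,\delta)$-LDP mechanism with inputs $\pm1$ can be simulated by applying a randomized map, independent of the input, to the output of $\mathrm{RR}_{\epsilon,\delta}$.*

Given its seeds and its record, the view of agent $i\in\{1,2\}$ depends only on $y_k$. We may therefore give the two agents conditionally independent symbols $Y_k^i=\mathrm{RR}_{\epsilon,\delta}(y_k)$, and place the simulation coins in $\omega^i$. Put $U_k^i=a_k^iY_k^i$. Then $a_k^i$ is a function of $(\omega,\omega^i,U^i_{<k})$. In Steps 1–4 we condition on $\omega$.

Let $\sigma=a_k^1a_k^2$, which is determined by the past. The sign $a_k^1y_k$ has mean $\Delta$. So, given the past, $(U_k^1,U_k^2)$ has density
$$p_\sigma(z_1,z_2)=1+\Delta z_1+\sigma\Delta z_2+\sigma z_1z_2$$
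with respect to $q\otimes q$.

**Step 2: a process without signalling.** Define $\mathbb Q_\Delta$ by running the same algorithm with the density
$$\tilde p_\sigma=p_\sigma+(1-\sigma)\,\Delta z_2\,\frac{\mathbf 1\{|z_1|<1\}}{1-\delta}.$$
If $|z_1|<1$ or $|z_2|<1$, both densities are at least $\frac12-6w\ge\frac14$. Elsewhere they coincide. Both marginals of $\tilde p_\sigma$ are the law $q_\Delta(z)=q(z)(1+\Delta z)$, whatever $\sigma$ is. So under $\mathbb Q_\Delta$, each $U_k^i$ has law $q_\Delta$ given the joint past.

The two densities are equal when $\sigma=1$. When $\sigma=-1$,
$$\mathrm{KL}(\tilde p_\sigma\|p_\sigma)\le\chi^2(\tilde p_\sigma\|p_\sigma)\le4(4w)^2\sum_zq(z)z^2\le64\lambda^2w^2.\tag{5}$$

**Step 3: undecided agents disagree.** Let $\psi_{\omega,k}(\Delta)=\mathbb P_\Delta(a_k^1=1\mid\omega)$. This probability is the same under $\mathbb Q_\Delta$. Call $(\omega,k,\Delta)$ *undecided* if it lies in $[\frac14,\frac34]$.

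Work under $\mathbb Q_\Delta$. Reveal $(\omega^1,\omega^2)$ at time $0$, and $(U_t^1,U_t^2)$ at time $t\ge1$. Let $d_t^i$ be the increments of the Doob martingale of $a_k^i$. By Step 2, $d_t^i$ depends only on $(\omega^i,U^i_{\le t})$.

At time $0$ the two increments are independent and centred, so $\mathbb E(d_0^1-d_0^2)^2\ge\mathbb E(d_0^1)^2$.

For $t\ge1$, given the past, the increments are functions $g_1(z_1)$ and $g_2(z_2)$, and $g_1$ is centred under $q_\Delta$. Keep only the terms with $|z_2|<1$, which have $q$-mass at least $\frac12$. Using $q\ge q_\Delta/2$,
$$\mathbb E[(g_1-g_2)^2\mid\text{past}]\ge\frac18\sum_{|z_2|<1}q(z_2)\sum_{z_1}q_\Delta(z_1)\big(g_1(z_1)-g_2(z_2)\big)^2\ge\frac1{16}\mathbb E[g_1^2\mid\text{past}].$$
Orthogonality of martingale increments now gives
$$4\,\mathbb Q_\Delta(a_k^1\ne a_k^2)=\mathbb E(a_k^1-a_k^2)^2\ge\tfrac1{16}\mathrm{Var}(a_k^1).$$
For an undecided triple the variance is at least $3/4$. Hence $\mathbb Q_\Delta(a_k^1\ne a_k^2)\ge3/256$.

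**Step 4: return to the real process.** Stop as soon as the number of disagreements exceeds $G$, before that episode's symbols are drawn. If this never happens, stop after episode $K$. At most $G$ of the draws made have $\sigma=-1$. By (5), the chain rule and Pinsker's inequality, the two stopped laws are within $\sqrt{32G}\,\lambda w=2^{-8}$ in total variation.

The event $\{M>G\}\cup\{a_k^1\ne a_k^2\}$ is determined by the stopped history. So every undecided triple satisfies
$$\mathbb P_\Delta(M>G\mid\omega)+\mathbb P_\Delta(a_k^1\ne a_k^2,\ M\le G\mid\omega)\ge2^{-7}.\tag{6}$$
For every $(\omega,\Delta)$, the average over $k$ of the second term is at most $G/K=2^{-21}/x^2$.

**Step 5: many triples are undecided.** Assume that the first alternative of the theorem fails at both $\Delta=w$ and $\Delta=-w$. By (3), agent 1 then picks the wrong sign in an expected fraction at most $1/8$ of the episodes, at each endpoint. So $\psi_{\omega,k}(w)-\psi_{\omega,k}(-w)$ has average at least $3/4$ over $\omega$ and uniform $k$.

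The Fisher information of $q_\Delta$ is $\sum_zq(z)z^2/(1+\Delta z)\le2\lambda^2$. The derivative of $\psi_{\omega,k}$ is the covariance of an indicator with the score of at most $K$ independent symbols. By Cauchy–Schwarz, $|\psi_{\omega,k}'|\le\lambda\sqrt K$. The set of undecided $\Delta\in[-w,w]$ therefore has length at least
$$\frac{\psi_{\omega,k}(w)-\psi_{\omega,k}(-w)-1/2}{\lambda\sqrt K}.$$
With $\Delta$ uniform on $[-w,w]$, the triple is thus undecided with probability at least $1/(8x)$.

**Step 6: conclusion.** Averaging (6) shows that some $\Delta$ has
$$\mathbb P_\Delta(M>G)\ge\frac{2^{-10}}x-\frac{2^{-21}}{x^2}>\frac{2^{-11}}x.$$
By (3), $M>G$ implies $R_K>2^{-23}(\lambda w)^{-2}$. This is the second alternative.

Now suppose that there is no shared seed, and that $\mathbb P_\Delta(M>G)\le2^{-8}$ for every $\Delta$. Then the second term of (6) is at least $2^{-8}$ at every undecided pair $(k,\Delta)$. Averaging gives $2^{-21}/x^2\ge2^{-11}/x$, which contradicts $x\ge1$. ∎

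## H Proof of Theorem 4

In the upper bounds, $w$ is rounded up to a dyadic number.

(a) Take $w=(\lambda^2K)^{-3/8}$ in Theorems 1 and 3. Then
$$wK=\frac1{\lambda^3w^3\sqrt K}=K^{5/8}\lambda^{-3/4}.$$

(b) Theorem 1 with $w=\Lambda/(\alpha\lambda\sqrt K)$ gives the first upper bound. If this $w$ exceeds $1$, use $R_K\le HK$ instead. Theorem 2 with $w=(\lambda^2K)^{-1/3}$ gives the second.

For the lower bound, apply Theorem 3 with
$$w=\min\Big\{\frac{2^{-11}}{\alpha\lambda\sqrt K},\ (\lambda^2K)^{-1/3}\Big\},$$
which lies in the permitted range. Since $(\lambda w)^{-2}\ge wK$, either alternative gives $\mathbb P_\Delta(R_K>2^{-23}wK)>\alpha$.

(c) Take $w=(\lambda^2K)^{-1/3}$ in Theorem 2 and in the seedless form of Theorem 3. Then $wK=(\lambda w)^{-2}=(K/\lambda)^{2/3}$. ∎
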